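\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\opn}[1]{\lVert#1\rVert_{\mathrm{op}}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\mm}{\mathfrak{m}}

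\title{Smoothed analysis of the low-rank approach\\ below the Barvinok--Pataki bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Burer--Monteiro method solves a semidefinite program (SDP) of size $n$ with $m$ equality constraints by optimizing over factors of size $n\times k$. Guarantees for general cost matrices, including smoothed ones, require $k$ of order $\sqrt m$, and this is necessary for a set of costs of positive measure. We show that noise of moderate size removes this barrier. Take any smooth SDP, real or complex, and perturb any cost matrix by noise of relative operator norm $1/\kappa$. If $k$ exceeds $(\nu\kappa)^{3/5}n^{2/5}$ by a logarithmic factor, then with high probability all second-order stationary points are optimal, and all points that are second-order stationary up to inverse polynomial tolerances are nearly optimal. The parameter $\nu$ measures how many constraints bear on any one direction. It equals $1$ for Max-Cut and PhaseCut and is at most $d$ for synchronization of $d\times d$ matrices. The noise need not be Gaussian or have independent entries. For bounded $\kappa$, the rank bound is optimal up to the logarithm over the whole range of $\nu$.
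\end{abstract}

\section{Introduction}

Let $\K$ be $\R$ or $\mathbb{C}$, and let $\Sy$ be the space of self-adjoint $n\times n$ matrices over $\K$. We study programs
\begin{equation}\tag{SDP}\label{sdp}
\min_{X\in\Sy}\ \ip{C,X}\quad\text{subject to}\quad \mathcal{A}(X)=b,\quad X\succeq0,
\end{equation}
where $\mathcal{A}(X)_i=\ip{A_i,X}$ for $i=1,\dots,m$. We write $\cC$ for the feasible set and $f^\star$ for the optimal value. To save memory and time, Burer and Monteiro \cite{BM03,BM05} apply local optimization to
\begin{equation}\tag{P}\label{bm}
\min_{Y\in\cM_k}\ \ip{C,YY^*},\qquad \cM_k=\{Y\in\K^{n\times k}:\mathcal{A}(YY^*)=b\}.
\end{equation}
This problem is not convex. The basic question is how large $k$ must be for its second-order stationary points (SOSPs) to solve~\eqref{sdp}.

The general answers all lie at the Barvinok--Pataki scale $k\asymp\sqrt m$ \cite{Bar95,Pat98}. For smooth real SDPs with $k(k+1)/2>m$, SOSPs are optimal for almost every $C$ \cite{BVB20}. Pumir, Jelassi and Boumal \cite{PJB18}, building on \cite{BBJN18}, made this quantitative over both fields: after a Gaussian perturbation of any cost, approximate SOSPs are approximately optimal once $k=\tilde\Omega(\sqrt m)$. They regard this scaling as essentially optimal, because some costs have a unique solution of rank $\Theta(\sqrt m)$. Waldspurger and Waters \cite{WW20} then showed that slightly below $\sqrt{2m}$, spurious local minima occur for a set of costs of positive measure, even when the solution has rank one.

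In practice much smaller ranks succeed, and explaining this is a recognized open question \cite[\S6.4]{Wal21}. A set of positive measure may still be so thin that noise almost never lands in it. We therefore ask whether smoothing the cost can lower the rank itself.

\subsection*{Contributions}

We work with the class of SDPs considered in \cite{BVB20,PJB18}. Let $\cL$ be the real span of $A_1,\dots,A_m$.

\begin{assumption}[Smooth SDP]\label{ass}
The set $\cC$ is non-empty and compact, and $ZX\ne0$ for all $X\in\cC$ and all nonzero $Z\in\cL$.
\end{assumption}

The second condition is equivalent to Assumption~1 of \cite{PJB18}. Indeed, every neighborhood of $\cM_n$ contains invertible matrices, so the constant dimension in that assumption must be $\dim\cL$. In Section~\ref{sec:geo} we attach to the constraints a number $\nu\in[1,n]$, their \emph{load}.

\begin{theorem}[Informal]
Let Assumption~\ref{ass} hold. Perturb an arbitrary cost matrix by noise whose operator norm is a fraction $1/\kappa$ of that of the result. If $k=\tilde\Omega\big((\nu\kappa)^{3/5}n^{2/5}\big)$, then with high probability every SOSP of~\eqref{bm} solves the perturbed~\eqref{sdp}, and every approximate SOSP solves it approximately.
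\end{theorem}

For constraints on $d\times d$ diagonal blocks and bounded $\kappa$, this replaces $\sqrt m\asymp\sqrt{dn}$ by $d^{3/5}n^{2/5}$. We prove that the latter rank is necessary for every $d$. We also prove that the dependence on $\kappa$ must be polynomial, although we do not determine its exponent.

As in \cite{PJB18}, we show that approximate SOSPs are nearly rank deficient. The union bound over multipliers used there loses a factor exponential in $m$ and gains one exponential in $k^2$, so it stops at $\sqrt m$. We replace it with two arguments.
\begin{enumerate}
\item Deterministic argument (Lemma~\ref{lem:count}): a fixed cost has at most $\exp(\tilde O(kN))$ well-conditioned critical points whose slack matrix is nearly positive semidefinite and has about $N$ small eigenvalues. The number of constraints does not appear.
\item Probabilistic argument (Proposition~\ref{prop:mass}): a cost with a full-rank SOSP can be deformed, keeping the point critical, into a configuration that is far more likely. The gain exceeds the number of ways to undo the deformation. Hence the original configurations are rare.
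\end{enumerate}

\subsection*{Related work}

Cifuentes and Moitra \cite{CM22} obtain smoothed polynomial time at any fixed factor above $\sqrt{2m}$, without assuming smoothness. Without genericity, Max-Cut instances can have spurious local minima up to rank $n/2$ \cite{OSV22}. Exact guarantees below $\sqrt m$ rely on structure, such as a well-conditioned certificate for a rank-one solution \cite{RW24} or a cost of small rank-width \cite{Wu26}. For any cost, SOSPs of the Max-Cut relaxation have relative error $O(1/k)$ \cite{MMMO17}. The averaging in Lemma~\ref{lem:det}(a) comes from that line of work.

The exponent $2/5$ was predicted for ground states of vector spin glasses \cite{Has00,AM04}. The closest rigorous result we know is by Esfandiari and Hajiaghayi \cite{EH26}. They find the exact asymptotic rank of the Max-Cut SDP solution for orthogonally invariant costs with a regular edge, and for certain smoothed random inputs. In the Gaussian case it is of order $n^{2/5}$. Their theorem concerns global optima for those distributions. It does not cover stationary points, arbitrary costs or other constraints. A polynomial lower bound for random graphs is in \cite{BN26}.

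Our integrals over a normal bundle are a form of the Kac--Rice formula. Related integrals give the rank distribution of fully Gaussian SDPs \cite{AB15}. Moving eigenvalues by a change of variables is classical in random matrix theory \cite{Joh98}. The covering argument in Lemma~\ref{lem:count} is modeled on dimension bounds for attractors through the squeezing property \cite{EFNT94}.

\subsection*{Notation}

We use $\ip{A,B}=\operatorname{Re}\Tr(A^*B)$, with norm $\norm{\cdot}$, and write $\opn{\cdot}$ for the operator norm. The $k$th singular value of $Y$ is $\sigma_k(Y)$. Dimensions are real, and quadratic forms are identified with self-adjoint operators. Constants in $O(\cdot)$ are universal.

\section{Geometric framework and the load of the constraints}\label{sec:geo}

By Assumption~\ref{ass} and compactness, there are constants $R$ and $K$ such that
\begin{equation}\label{eq:RK}
\norm{Y}^2\le R\quad\text{and}\quad\norm{Z}^2\le K\norm{ZY}^2\qquad\text{whenever } YY^*\in\cC,\ Z\in\cL .
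\end{equation}
These are the constants of \cite{PJB18}, taken uniformly over $k$. The set $\cM_k$ is a manifold with tangent spaces $\mathrm{T}_Y\cM_k=(\cL Y)^\perp$. The \emph{slack matrix} at $Y$ is $S=C-Z$, where $Z\in\cL$ minimizes $\norm{(C-Z)Y}$.

\begin{definition}[Approximate SOSP]
A point $Y\in\cM_k$ is an $(\varepsilon_g,\varepsilon_H)$-SOSP if $\norm{2SY}\le\varepsilon_g$ and $\ip{\xi,S\xi}\ge-\varepsilon_H\norm{\xi}^2$ for all $\xi\in\mathrm{T}_Y\cM_k$. An SOSP is a $(0,0)$-SOSP.
\end{definition}

Adding a vector $u$ to one column of $Y$ violates the constraints to first order. The load bounds the cost of the repair, summed over the columns.

\begin{definition}[Load]
The load is the least $\nu\ge1$ such that, for all $k\le n$, $Y\in\cM_k$, $u\in\K^n$ and positive definite $\Omega\in\cL+\R I$,
\begin{equation}\label{eq:load}
\sum_{j=1}^k\min\big\{\ip{D,\Omega D}: ue_j^\top-D\in\mathrm{T}_Y\cM_k\big\}\le\nu\,u^*\Omega u .
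\end{equation}
\end{definition}

The choice $D=ue_j^\top$ bounds $\nu$ from above. With $\Omega=I$, summing~\eqref{eq:load} over a real orthonormal basis of $\K^n$ gives the trace of the projector onto $\cL Y$. Hence
\begin{equation}\label{eq:nu}
\frac{\dim\cL}{2n}\le\nu\le n .
\end{equation}

\begin{lemma}\label{lem:blocks}
Partition the indices into blocks, and suppose that each $A_i$ is supported on one diagonal block. If block $l$ has size $d_l$ and carries $m_l$ constraints, then $\nu\le\max\{1,\max_l\min(d_l,m_l)\}$.
\end{lemma}
\begin{proof}
Both sides of~\eqref{eq:load} split over blocks, so consider one block. If $Q$ is the projector onto the range of $Y^*$, then $D=ue_j^\top Q$ is admissible. This gives the bound $d_l\,u^*\Omega u$. Next choose a basis $(Z_i)$ of $\cL$ for which the $\Omega^{-1/2}Z_iY$ are orthonormal. The $j$th minimum equals $\sum_i\ip{Z_iY,ue_j^\top}^2$, and the sum over $j$ is at most $\sum_i\norm{Y^*Z_iu}^2\le m_l\,u^*\Omega u$.
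\end{proof}

Thus $\nu=1$ for Max-Cut, for PhaseCut and for products of spheres, and $d/4\le\nu\le d$ when the $d\times d$ diagonal blocks of $X$ are constrained to equal $I_d$.

\section{Second-order points and smoothed analysis}\label{sec:main}

\begin{definition}[Smoothed cost]
A random matrix $C\in\Sy$ is \emph{$\sigma$-smoothed} if it has a density $p=e^{-V}$ such that $\nabla V$ is $\sigma^{-2}$-Lipschitz in Frobenius norm.
\end{definition}

The model of \cite{PJB18} is an example: $C=C_0+W$, with $C_0$ arbitrary and $W$ a Gaussian Wigner matrix of entry variance $\sigma^2$. Logistic entries and correlated Gaussian entries give others.

\begin{theorem}\label{thm:main}
There is a universal constant $c_0$ with the following property. Let Assumption~\ref{ass} hold and let $C$ be $\sigma$-smoothed. Fix $\kappa\ge1$ and $\varepsilon\in(0,1)$, and set $P=2n\kappa(1+KR)/\varepsilon$. Suppose that
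\begin{equation}\label{eq:rank}
c_0\,(\nu\kappa)^{3/5}\,n^{2/5}\log P\le k<n .
\end{equation}
Then, with probability at least $1-\varepsilon-e^{-n}-\mathbb{P}\{\opn{C}>\kappa\sigma\sqrt n\}$, both of the following hold.
\begin{enumerate}
\item[(a)] For every SOSP $Y$ of~\eqref{bm}, the matrix $YY^*$ is optimal for~\eqref{sdp}.
\item[(b)] Every $(\varepsilon_g,\varepsilon_H)$-SOSP $Y$ with $\varepsilon_g\le\sigma\sqrt R\,P^{-c_0}$ and $\varepsilon_H\le\sigma P^{-c_0}$ satisfies
\[
0\le\ip{C,YY^*}-f^\star\le\varepsilon\sigma R .
\]
\end{enumerate}
\end{theorem}

If $\cM_k$ is non-empty, part (a) shows in particular that~\eqref{sdp} has a solution of rank at most $k$. This is a smoothed improvement of the Barvinok--Pataki theorem itself. The tolerances in part (b) are inverse polynomial, which is what the iteration bounds for Riemannian trust regions require \cite{BAC19}.

The exponents can be read as follows. At an SOSP, the constraints can hold $k$ eigenvalues of $S$ together at zero only against a splitting of size $\gamma=\nu\opn{C}/k$. Noise allows about $n^{1/4}(\gamma/\sigma)^{3/2}$ eigenvalues within $\gamma$ of the bottom of a spectrum. Up to the logarithm, \eqref{eq:rank} says that this number is less than $k$. The difficulty is that $S$ depends on the noise through $m\gg k^2$ multipliers.

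The theorem follows from three lemmas. To state them, rescale so that $\sigma=R=1$. This replaces $K$ by $KR$ and leaves $\nu$ unchanged. Put
\[
\Lambda=\kappa\sqrt n,\qquad\delta=\frac{\varepsilon}{400n^2},\qquad\tau=\frac{\delta}{4(2+K)^3\Lambda},
\]
and call $C$ \emph{typical} if $\opn{C}\le\Lambda$ and $\opn{\nabla V(C)}\le8\sqrt n$.

\begin{lemma}\label{lem:deficient}
Under the hypotheses of Theorem~\ref{thm:main}, the probability that $C$ is typical and has a $(P^{-c_0},P^{-c_0})$-SOSP with $\sigma_k(Y)^2\ge2\tau$ is at most $e^{-k^2/2}$.
\end{lemma}

\begin{lemma}[{\cite[Lemma 3.2 and proof of Theorem 3.1]{PJB18}}]\label{lem:pjb}
For any $C$, every $(\varepsilon_g,\varepsilon_H)$-SOSP satisfies
\begin{align*}
\lambda_{\min}(S)&\ge-\varepsilon_H-K(2+K)^2\opn{C}\,\sigma_k(Y)^2,\\
\ip{C,YY^*}-f^\star&\le\max\{0,-\lambda_{\min}(S)\}+\varepsilon_g/2 .
\end{align*}
\end{lemma}

\begin{lemma}\label{lem:barely}
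The probability that $C$ is typical and has an SOSP with $-\delta\le\lambda_{\min}(S)<0$ is at most $\varepsilon/4$.
\end{lemma}

Lemma~\ref{lem:deficient} is the main step and occupies Appendices~\ref{app:bundle}--\ref{app:tube}. Lemma~\ref{lem:barely} and the theorem are proved in Appendix~\ref{app:main}.

\section{Applications}

Let $d$ divide $n$ and consider
\begin{equation}\tag{Sync}\label{sync}
\min_{X\succeq0}\ \ip{C,X}\quad\text{subject to}\quad X_{ll}=I_d\quad(l=1,\dots,n/d),
\end{equation}
where the $X_{ll}$ are the diagonal blocks. This is the standard relaxation of orthogonal or unitary synchronization. For $d=1$ it is the Max-Cut SDP over $\R$, and the PhaseCut relaxation of phase retrieval \cite{WdAM15} over $\mathbb{C}$. Here $R=n$, $K=1$ and $\nu\le d$. A Gaussian Wigner matrix of variance $\sigma^2$ has norm at most $3\sigma\sqrt n$ except with exponentially small probability. Taking $\varepsilon=1/n$ gives the following.

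\begin{corollary}\label{cor:sync}
Let $C=C_0+W$, with $C_0$ arbitrary and $W$ Gaussian Wigner of variance $\sigma^2$, and let $\kappa=3+\opn{C_0}/(\sigma\sqrt n)$. There is a universal $c$ such that, if
\[
c\,(d\kappa)^{3/5}n^{2/5}\log n\le k<n,
\]
then with probability $1-O(1/n)$ every SOSP of the rank-$k$ factorization of~\eqref{sync} is optimal.
\end{corollary}

The matrix $C_0$ may come from any weighted graph, or from any sensing matrix and any measurements. For $d=1$ the rank is polynomially smaller than $\sqrt n$ whenever $\kappa\le n^{1/6-\zeta}$ for a fixed $\zeta>0$. The corollary concerns exact solution of the perturbed instance. If one only wants the unperturbed value to relative accuracy $1/\kappa$, the bound of \cite{MMMO17} is the better tool.

\subsection*{Lower bounds}

If all solutions of the SDP have rank above $k$, then no point of $\cM_k$ is optimal. Lower bounds on the rank of solutions therefore limit any version of Theorem~\ref{thm:main}.

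\begin{theorem}\label{thm:lower}
Let $W\in\Sy$ have density proportional to $e^{-\norm{W}^2/2}$. There is a universal $c>0$ such that, for $n$ large enough, each of the following has probability at least $0.9$.
\begin{enumerate}
\item[(a)] For any given $d$ dividing $n$, all solutions of~\eqref{sync} with $C=W$ have rank at least $c\,d^{3/5}n^{2/5}$.
\item[(b)] For $d=1$, $n$ of the form $q(q-1)$, and an explicit $C_0$ with $\opn{C_0}=n^{3/4}$, all solutions of~\eqref{sync} with $C=C_0+W$ have rank at least $c\sqrt n$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. By (a), the exponents of $\nu$ and $n$ in~\eqref{eq:rank} are optimal. The real case of (a) with $d=1$ is known, with the exact constant \cite{EH26}. By (b), the rank $\sqrt m$ of \cite{PJB18} is necessary at $\kappa\asymp n^{1/4}$, so the exponent of $\kappa$ cannot be less than $2/5$.

\section{Conclusion}

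For smooth SDPs of load $\nu$ under noise of constant relative size, the rank that the low-rank approach needs in the worst case is $\nu^{3/5}n^{2/5}$, up to one logarithmic factor. At this rank, exact second-order points are optimal and approximate ones are nearly optimal, whatever the underlying cost. We leave open whether the logarithm can be removed, and where the exponent of $\kappa$ lies between $2/5$ and $3/5$. We have not tried to optimize the polynomial tolerances.

\appendix

\section{Critical points and changes of variables}\label{app:bundle}

In Appendices~\ref{app:bundle}--\ref{app:main} we keep $\sigma=R=1$. We write $L=\log P$ and $\gamma=\nu\Lambda/k$, and $\poly$ stands for $P^{O(1)}$ with an exponent that does not depend on $c_0$. Note that $1/\tau\le\poly$ and $\gamma\ge n^{-1/2}$. By~\eqref{eq:nu} and~\eqref{eq:rank}, $k\ge c_0\nu L$. The Lipschitz bound on $\nabla V$ gives
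\begin{equation}\label{eq:density}
p(C+E)\ge p(C)\exp\big(-\ip{\nabla V(C),E}-\norm{E}^2/2\big).
\end{equation}

\paragraph{The manifold of rank $k$.}
Let $\cX$ be the set of matrices of rank exactly $k$ in $\cC$. For $X=YY^*\in\cX$, let $x_1\ge x_2\ge\cdots$ be its eigenvalues, $\Pi$ the projector onto its range, and $\Pi^\perp=I-\Pi$. Near $X$, the set $\cX$ is defined by the linear constraints and by the vanishing of the Schur complement of the $\Pi$-block. The adjoint of the differential of these equations is $(Z,T)\mapsto Z+T$, where $Z\in\cL$, $T\in\Sy$ and $TX=0$. By~\eqref{eq:RK},
\begin{equation}\label{eq:transversal}
\norm{Z}\le\sqrt K\,\norm{(Z+T)Y}\le\sqrt K\,\opn{Z+T},
\end{equation}
so this map has least singular value at least $1/\poly$. Thus $\cX$ is a submanifold of $\Sy$, and each normal vector is uniquely of the form $Z+T$. If $x_k\ge\tau$, the defining equations have derivatives of order at most three bounded by $\poly$ near $X$. The implicit function theorem then gives:
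\begin{itemize}
\item[(R)] Within distance $1/\poly$ of $X$, the set $\cX$ is a graph over $\mathrm{T}_X\cX$ with derivatives of order at most three bounded by $\poly$.
\end{itemize}

Tangent vectors are $\dot X=\xi Y^*+Y\xi^*$ with $\xi\in\mathrm{T}_Y\cM_k$. We always have $\norm{\dot X}\le2\norm{\xi}$, and the choice $\xi=(I-\Pi/2)\dot XY(Y^*Y)^{-1}$ has $\norm{\xi}^2\le\norm{\dot X}^2/x_k$. For $TX=0$, define a quadratic form on $\mathrm{T}_X\cX$ by
\[
H_T(\dot X)=2\ip{\xi,T\xi}=2\Tr(T\dot XX^\dagger\dot X).
\]
Let $\cN$ be the normal bundle, with elements $z=(X,Z,T)$. We equip it with the measure $dz$ obtained by integrating Lebesgue measure on the normal spaces over $\cX$. For fixed $(X,Z)$, this is a multiple of Lebesgue measure in $T$.

\paragraph{A family of deformations.}
Fix a scale $x>0$ and put
\[
\varphi(t)=\frac{t}{t+x},\qquad\Theta(X)=\Pi+\varphi(X),\qquad\Psi(X)=2\Tr X-x\log\det(I+X/x).
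\]
The function $\Psi$ is strictly convex, $\nabla\Psi=\Theta+\Pi^\perp$, and $0\preceq\Theta\preceq2\Pi$. For $s\in\R$ define $\Phi_s:\cN\to\Sy$, and a positive definite form $B$ on $\mathrm{T}_X\cX$, by
\begin{equation}\label{eq:B}
\Phi_s(z)=Z+T-s\Theta(X),\qquad
B(\dot X)=H_{\Pi^\perp}(\dot X)+\sum_{i,j=1}^n\frac{x\,|\dot X_{ij}|^2}{(x_i+x)(x_j+x)} .
\end{equation}
Entries are taken in an eigenbasis of $X$. The last sum is the Euclidean Hessian of $\Psi$.

\begin{lemma}\label{lem:jac}
Let $C'=\Phi_s(z)$.
\begin{enumerate}
\item[(a)] $X$ is a critical point of $\ip{C',\cdot}+s\Psi$ on $\cX$, with Hessian $H_T+sB$.
\item[(b)] In tangent and normal components, $d\Phi_s$ is block lower triangular with diagonal blocks $-(H_T+sB)$ and the identity. Its Jacobian is $|\det(H_T+sB)|$.
\item[(c)] If $s>0$, then $\Phi_s$ is injective on $\{z:T+s\Pi^\perp\succeq0\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
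The Euclidean gradient at $X$ is $Z+T+s\Pi^\perp$, which is normal. Along a curve $Y(t)Y(t)^*$ in $\cX$, its inner product with the acceleration is $H_{T+s\Pi^\perp}(\dot X)$. This proves (a). Differentiating the criticality condition shows that the tangent component of $\dot C'$ is $-(H_T+sB)\dot X$. On each fiber, $\Phi_s$ is a translation. This proves (b). In (c), $X$ satisfies the optimality conditions for minimizing the strictly convex function $\ip{C',\cdot}+s\Psi$ over $\cC$. So $C'$ determines $X$, and hence $Z$ and $T$.
\end{proof}

\section{Deterministic estimates}\label{app:det}

Set $s_0=1/(100n^2)$ and $h=\lfloor k/2\rfloor$. For $z\in\cN$ put $\Xi=\nabla V(\Phi_{s_0}(z))$. Let $\cE=\cE_x$ be the set of $z$ such that
\begin{equation}\label{eq:E}
x_k\ge\tau,\quad x\le x_h\le4x,\quad\opn{Z+T}\le2\Lambda,\quad\opn{\Xi}\le9\sqrt n,\quad H_T\succeq-\frac{s_0\tau}{32}.
\end{equation}
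On $\cE$ we have $\tau/16\preceq B\preceq\poly$, and $\norm{Z},\norm{T}\le\poly$ by~\eqref{eq:transversal}. Let $\lambda_j$ be the $n-k$ eigenvalues of $T$ on $\ker X$. Let $\mu_i$ be the eigenvalues of $B^{-1}H_T+s_0$. There are at most $n^2$ of them, and $\mu_i\ge s_0/2$.

\begin{lemma}\label{lem:det}
On $\cE$ the following hold.
\begin{enumerate}
\item[(a)] $T\succeq-8\gamma I$.
\item[(b)] At least $k^2/10$ of the $\mu_i$ are at most $1201\gamma$.
\item[(c)] For $t\ge0$,
\[
\#\{\mu_i\le t\}\le k^2+2k\,\#\{\lambda_j\le2t\},\qquad
\#\{\mu_i\le t+s_0\}\ge k\,\#\{\lambda_j\le t\}-2\nu n .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\lambda=-\lambda_{\min}(T)\ge0$ and $\Omega=(4\Lambda+\lambda)I-Z$. Then
\[
T+(\lambda+2\Lambda)I\preceq\Omega\preceq T+(\lambda+6\Lambda)I .
\]
Take the factor $Y$ with columns $\sqrt{x_i}\,v_i$, where the $v_i$ are orthonormal eigenvectors of $X$.

(a) Let $u$ be a unit vector with $Tu=-\lambda u$. By~\eqref{eq:load}, some tangent vector $\xi=ue_j^\top-D$ has $\ip{D,\Omega D}\le6\gamma$. Hence $\norm{D}^2\le3\nu/k\le1/100$ and $\norm{\xi}\ge0.9$. By~\eqref{eq:E},
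\[
(\lambda-s_0/16)\norm{\xi}^2\le\ip{\xi,(T+\lambda I)\xi}=\ip{D,(T+\lambda I)D}\le6\gamma .
\]
So $\lambda\le8\gamma$, and in particular $\lambda\le\Lambda$.

(b) Let $U$ range over the real span of the matrices $v_je_i^\top$ with $i\le h<j\le k$. This space has dimension $h(k-h)\ge k^2/5$. Let $D$ minimize $\ip{D,\Omega D}$ subject to $\xi=U-D$ being tangent. Then $D$ is linear in $U$, and by~\eqref{eq:load} the form $U\mapsto\ip{D,\Omega D}$ has trace at most $7\nu\Lambda(k-h)$. Therefore, on a subspace of dimension at least $k^2/10$,
\[
\ip{D,\Omega D}\le30\gamma\norm{U}^2,\qquad\norm{D}^2\le\frac{15\nu}{k}\norm{U}^2\le\frac{\norm{U}^2}{16}.
\]
Since $TU=0$, on this subspace $H_T(\dot X)=2\ip{D,TD}\le60\gamma\norm{U}^2$. For $i\le h<j\le k$ we have $x_j\le x_i$ and
\[
\dot X_{ji}=\sqrt{x_i}\,v_j^*(U-D)e_i-\sqrt{x_j}\,\overline{v_i^*De_j}.
\]
Summing over these pairs, $(\sum|\dot X_{ji}|^2/x_i)^{1/2}\ge\norm{U}-2\norm{D}\ge\norm{U}/2$. Also $(x_i+x)(x_j+x)\le10\,xx_i$. So~\eqref{eq:B} gives $B(\dot X)\ge\norm{U}^2/20$, and the min-max principle proves (b).

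(c) If $\Pi\dot X\Pi=0$, then $H_{\Pi^\perp}(\dot X)\le B(\dot X)\le2H_{\Pi^\perp}(\dot X)$. Impose in addition that $\dot X$ annihilates the eigenvectors of $T$ in $\ker X$ with $\lambda_j\le2t$. These are at most $k^2+2k\,\#\{\lambda_j\le2t\}$ conditions in total, and under them $H_T\ge tB$. For the second bound, require instead that $\dot X$ annihilates those with $\lambda_j>t$. This leaves a subspace of $\mathrm{T}_X\cX$ of dimension at least $k\,\#\{\lambda_j\le t\}-\dim\cL$, on which $H_T\le tB$. Conclude with~\eqref{eq:nu} and the min-max principle.
\end{proof}

We use two scales,
\[
\theta=c_3\gamma,\qquad\eta=c_1c_2L^2\theta .
\]
The universal constants $c_1,c_2,c_3\ge8$ are chosen in Appendix~\ref{app:moves}, and $c_0$ is chosen after them. By~\eqref{eq:rank}, $\eta^3\sqrt n\le(c_1c_2c_3)^3c_0^{-5}Lk^2$. Since $k<n$, for large $c_0$ we get
\begin{equation}\label{eq:eta}
\eta^3\sqrt n\le Lk^2,\qquad\eta^2\le Lk,\qquad\theta^2\le k .
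\end{equation}
Define the effective number of small eigenvalues of $T$ by
\[
N=k+\sum_j(2+\lambda_j/\eta)^{-2}.
\]
Integrating the first bound in Lemma~\ref{lem:det}(c) against $2\eta^{-1}(1+t/\eta)^{-3}dt$ gives
\begin{equation}\label{eq:musum}
\sum_i(1+\mu_i/\eta)^{-2}\le8kN .
\end{equation}

\begin{lemma}[Counting critical points]\label{lem:count}
Let $s\in[\eta,2\eta]$ and $N_0\ge k$. On the set of $z\in\cE$ with $N\le N_0$ and $\min_i|\mu_i-s|\ge\eta/(2n^2)$, the map $\Phi_{s_0-s}$ is at most $\exp(O(kN_0L))$-to-one.
\end{lemma}
\begin{proof}
Fix a value of the map. Let $\mathcal{Y}\subset\K^{n\times k}$ be the set of all factors of the matrices $X$ that occur in its preimages. Take two preimages, with factors $Y$ and $Y'=Y+\xi$. Pair the identity $\Phi_{s_0-s}(z)=\Phi_{s_0-s}(z')$ with $X-X'$, which is orthogonal to $\cL$. Since $TY=T'Y'=0$, this gives
\[
\ip{\xi,(T+T')\xi}=(s-s_0)\ip{\Theta(X)-\Theta(X'),X-X'} .
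\]
We have $\ip{\Pi-\Pi',X-X'}=\ip{\Pi'^\perp,X}+\ip{\Pi^\perp,X'}\le2\norm{\xi}^2$. For scalars $t,t'\ge0$, $(\varphi(t)-\varphi(t'))(t-t')\le2(\sqrt t-\sqrt{t'})^2$. Expanding in the two eigenbases therefore gives
\[
\ip{\varphi(X)-\varphi(X'),X-X'}\le2\norm{X^{1/2}-X'^{1/2}}^2\le4\norm{\xi}^2,
\]
where the last step is the Araki--Yamagami inequality \cite{AY81}. Since $T'\succeq-\eta I$, we obtain
\[
\ip{\xi,(T+\eta I)\xi}\le14\eta\norm{\xi}^2 .
\]
Let $E\subset\K^n$ be spanned by the eigenvectors of $T+\eta I\succeq0$ with eigenvalue at most $1400\eta$. It has dimension $O(N_0)$ and does not depend on $Y'$. The last display shows that $\xi$ is within $\norm{\xi}/10$ of the space of matrices with columns in $E$, which has dimension $O(kN_0)$.

Hence the part of $\mathcal{Y}$ in a ball of radius $\rho$ centered at $Y\in\mathcal{Y}$ lies within $\rho/10$ of a ball of radius $\rho$ and dimension $O(kN_0)$. Using a $\rho/10$-net of the latter, we cover it by $e^{O(kN_0)}$ balls of radius $\rho/2$ centered in $\mathcal{Y}$. Start from $\rho=2$ and repeat $O(L)$ times. This covers $\mathcal{Y}$ by $\exp(O(kN_0L))$ balls of any prescribed radius $1/\poly$.

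By Lemma~\ref{lem:jac}(a), all the matrices $X$ are critical points of one function on $\cX$. Each has Hessian $H_T+(s_0-s)B$, with least singular value at least $(\tau/16)\eta/(2n^2)\ge1/\poly$. In the chart (R), that function has third derivatives bounded by $\poly$. So distinct $X$ are $1/\poly$ apart, and each small ball contains factors of only one of them. Finally, $X$ determines the preimage.
\end{proof}

\section{Full-rank second-order points have small mass}\label{app:moves}

Define measures on $\cN$ by
\[
d\mm_s=p(\Phi_{s_0+s}(z))\,\big|\det\big(H_T+(s_0+s)B\big)\big|\,dz .
\]
By Lemma~\ref{lem:jac}(b) and the area formula,
\begin{equation}\label{eq:area}
\mm_s(\cG)\le M\quad\text{whenever $\Phi_{s_0+s}$ is at most $M$-to-one on $\cG$.}
\end{equation}

\begin{proposition}\label{prop:mass}
$\mm_0(\cE)\le\poly\cdot e^{-k^2}$.
\end{proposition}
\begin{proof}
By~\eqref{eq:density} and $\norm{\Theta}^2\le4k$, on $\cE$ we have
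\begin{equation}\label{eq:gain}
\log\frac{d\mm_s}{d\mm_0}\ge-s\Delta-2ks^2+\sum_i\left(\log\Big|1+\frac{s}{\mu_i}\Big|-\frac{s}{\mu_i+\eta}\right),
\end{equation}
where
\[
\Delta=-\ip{\Xi,\Theta}-\sum_i\frac1{\mu_i+\eta}.
\]
We split $\cE$ into three parts according to $\Delta$.

\medskip\noindent\textbf{Part 1: $\Delta\ge c_1kNL/\eta$.}
Among $n^2+1$ equally spaced points of $[\eta,2\eta]$, some $s$ is at distance at least $\eta/(2n^2)$ from all the $\mu_i$. Apply~\eqref{eq:gain} at $-s$. If $\mu_i<4\eta$, the $i$th summand is at least $-\log(8n^2)$. Otherwise it is at least $-O((1+\mu_i/\eta)^{-2})$. By~\eqref{eq:eta} and~\eqref{eq:musum},
\[
\log\frac{d\mm_{-s}}{d\mm_0}\ge c_1kNL-O(kNL).
\]
Subdivide this part according to $s$ and to the dyadic range of $N$. By Lemma~\ref{lem:count} and~\eqref{eq:area}, each piece has $\mm_{-s}$-mass at most $\exp(O(kNL))$. The implied constants do not depend on $c_1,c_2,c_3$. For $c_1$ large, each piece therefore has $\mm_0$-mass at most $e^{-k^2}$.

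\medskip\noindent\textbf{Part 2: $\Delta\le k^2/\theta$.}
Apply~\eqref{eq:gain} at $\theta$. All summands are non-negative, since $\log(1+\theta/\mu)\ge\theta/(\mu+\theta)$. By Lemma~\ref{lem:det}(b), at least $k^2/10$ of them exceed $\log(c_3/1201)-1$. For $c_3$ large,
\[
\log\frac{d\mm_\theta}{d\mm_0}\ge-3k^2+\frac{k^2}{10}\Big(\log\frac{c_3}{1201}-1\Big)\ge k^2 .
\]
By Lemmas~\ref{lem:det}(a) and~\ref{lem:jac}(c), $\mm_\theta(\cE)\le1$. So this part has $\mm_0$-mass at most $e^{-k^2}$.

\medskip\noindent\textbf{Part 3: $k^2/\theta<\Delta<c_1kNL/\eta$.}
Here $N>c_2kL$, so $T$ has many small eigenvalues, and we will move them. In this part the implied constants may depend on $c_1$, which is now fixed. Put
\[
y_j=2+\lambda_j/\eta\in[1,\poly],\qquad g_j=1/y_j,\qquad t_l=\sum_jg_j^l .
\]
Then $N/2\le t_2\le N$ and $t_3\le t_2\le t_1$. Integrate the second bound in Lemma~\ref{lem:det}(c) against $(t+2\eta)^{-2}dt$, and use $\Delta>0$:
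\[
\frac{kt_1}{2\eta}-\frac{\nu n}{\eta}\le\sum_i\frac1{\mu_i+\eta}\le-\ip{\Xi,\Theta}\le18k\sqrt n .
\]
Since $\nu n/k\le\gamma\sqrt n$, this gives $t_1\le38\eta\sqrt n$. By~\eqref{eq:eta},
\begin{equation}\label{eq:t1}
\eta^2t_1=O(Lk^2).
\end{equation}

Discarding a null set, assume that the $\lambda_j$ are distinct and increasing, with unit eigenvectors $u_j$. Given positive numbers $y_j'$, let $z'=(X,Z,T')$ with $T'=\eta\sum_j(y_j'-2)u_ju_j^*$. All such $z'$ lie in $\{T'+2\eta\Pi^\perp\succeq0\}$, which has $\mm_{2\eta}$-mass at most $1$ by Lemma~\ref{lem:jac}(c).

We compare the density of $\mm_{2\eta}$ at $z'$ with that of $\mm_0$ at $z$. The form $H_{T'}+(s_0+2\eta)B$ equals $\eta\sum_jy_j'H_{u_ju_j^*}$ plus a positive definite form that does not depend on $y'$. Each $H_{u_ju_j^*}$ is positive semidefinite of rank at most $2k$. So the derivative of the log-determinant with respect to $\log y_j'$ lies in $[0,2k]$. Next apply~\eqref{eq:density} at $\Phi_{s_0}(z)$ to the displacement $-2\eta\Theta+(T'-T)$, whose two terms are orthogonal. The contributions that do not involve $y'$ are those of~\eqref{eq:gain} at $s=2\eta$. They total at least $-O(kNL)$, by~\eqref{eq:eta}, \eqref{eq:musum} and the upper bound on $\Delta$. With $w_j=\eta^2y_j-\eta\,u_j^*\Xi u_j$, the logarithm of the ratio of densities is thus at least
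\begin{equation}\label{eq:move}
\ip{w,y'-y}-\frac{\eta^2}{2}\big(\norm{y'}^2-\norm{y}^2\big)-2k\sum_j\Big|\log\frac{y_j'}{y_j}\Big|-O(kNL).
\end{equation}
We have no useful control on $w$. We therefore give two moves whose linear terms cancel.

\emph{Spreading.} Let $q=t_3/t_2\le1$, $\alpha=1/18$, and
\[
y_j'=y_j+\psi(y_j),\qquad\psi(y)=\alpha(qy^{-2}-y^{-3}).
\]
The divided differences of $\psi$, with derivatives on the diagonal, are
\[
\psi_{ij}=\alpha g_ig_j\big(g_i^2+g_ig_j+g_j^2-q(g_i+g_j)\big).
\]
They satisfy
\[
|\psi_{ij}|\le3\alpha g_ig_j,\qquad\sum_{i,j}\psi_{ij}=\alpha(2t_1t_3+t_2^2-2qt_1t_2)=\alpha t_2^2 .
\]
For a fixed value of $q$, the function $y+\psi(y)$ is positive and increasing on $[1,\infty)$. So $T\mapsto T'$ is injective. Its Jacobian is $\prod_j(1+\psi_{jj})\prod_{i<j}(1+\psi_{ij})^\beta$, where $\beta=\dim\K$. Using $\log(1+t)\ge t-t^2$ for $|t|\le1/6$, the logarithm of the Jacobian is at least
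\[
\tfrac12(\alpha-9\alpha^2)t_2^2-t_2\ge N^2/288-N .
\]
Moreover $\norm{y'}^2-\norm{y}^2=O(t_1)$ and $\sum_j|\log(y_j'/y_j)|=O(N)$. By~\eqref{eq:t1} and~\eqref{eq:move}, the total logarithmic gain, Jacobian included, is at least
\begin{equation}\label{eq:spread}
N^2/288+\ip{w,\psi(y)}-O(kNL).
\end{equation}
Rounding $q$ down to a grid of mesh $1/\poly$ changes these estimates by $O(1)$. So $\poly$ fixed maps suffice.

\emph{Permuting.} Put $p_{ij}=\alpha g_i^3g_j^3/t_2$ for $i\ne j$. The row sums are at most $1$, so a choice of diagonal makes this symmetric matrix doubly stochastic. By Birkhoff's theorem there is a random permutation $\pi$ with $\mathbb{P}\{\pi(i)=j\}=p_{ij}$. Let $y_i'=y_{\pi(i)}$, and let $|\pi|$ be the number of points that $\pi$ moves. Then
\[
\mathbb{E}(y_i'-y_i)=\frac{\alpha g_i^3}{t_2}(t_2-y_it_3)=-\psi(y_i),\qquad\mathbb{E}|\pi|\le\frac{\alpha t_3^2}{t_2}\le N .
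\]
For fixed $\pi$, the map $T\mapsto T'$ only relabels eigenvectors, so it is a measure-preserving bijection. In~\eqref{eq:move}, the second term vanishes and the third is $O(kL|\pi|)$. Taking expectations, we find a permutation $\pi$ whose gain is at least
\begin{equation}\label{eq:permute}
3|\pi|\log n-\ip{w,\psi(y)}-O(kNL).
\end{equation}

If $\ip{w,\psi(y)}\ge-N^2/576$, use~\eqref{eq:spread}. Otherwise use~\eqref{eq:permute}. Since $N>c_2kL$, for $c_2$ large the gain is at least $k^2$ in the first case and at least $k^2+3|\pi|\log n$ in the second. Each map is injective and its image has $\mm_{2\eta}$-mass at most $1$. At most $n^{2j}$ permutations move exactly $j$ points. So Part~3 has $\mm_0$-mass at most
\[
e^{-k^2}\Big(\poly+\sum_\pi n^{-3|\pi|}\Big)\le\poly\cdot e^{-k^2}.\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:deficient}}\label{app:tube}

A cost with an approximate SOSP is only close to $\Phi_0(\cE)$, so we must bound the probability of a neighborhood of that set. Let $\bar n=\dim\Sy$ and let $\mathbb{B}$ be the unit ball of $\Sy$. For $z\in\cE$ put $M_z=d\Phi_0(z)\,d\Phi_{s_0}(z)^{-1}$. We first show that, for some $\chi\le\poly$,
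\begin{equation}\label{eq:volume}
\operatorname{vol}(M_z\mathbb{B}+t\mathbb{B})\le e^2\operatorname{vol}(\mathbb{B})\qquad\text{for }t\le1/(\bar n\chi).
\end{equation}
By Lemma~\ref{lem:jac}(b), $M_z$ is block triangular. Its diagonal blocks are $H_T(H_T+s_0B)^{-1}$ and the identity, and its remaining block has norm at most $\poly$. Conjugation by $B^{1/2}$ turns the first block into a symmetric matrix with eigenvalues $1-s_0/\mu_i\in[-1,1]$. Rescaling the normal coordinates makes the off-diagonal block small. Thus $M_z=QM'Q^{-1}$ with $\opn{M'}\le1+1/\bar n$ and with $Q$ of condition number at most $\chi\le\poly$.

It follows that the exterior power $\wedge^{\bar n-j}M_z$ has norm at most $e\chi^j$. Expanding the determinant,
\[
\det(M_zM_z^*+\bar nt^2I)\le e^2(1+\bar nt^2\chi^2)^{\bar n}\le e^3 .
\]
Comparing support functions shows that $M_z\mathbb{B}+t\mathbb{B}$ lies in $[(1+1/\bar n)(M_zM_z^*+\bar nt^2I)]^{1/2}\mathbb{B}$. This proves~\eqref{eq:volume}.

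Now let $C$ be typical, with a point $Y$ as in the lemma and slack matrix $S=C-Z$. Put $X=YY^*$, $T=\Pi^\perp S\Pi^\perp$ and $z_0=(X,Z,T)$. Then
\[
\norm{C-\Phi_0(z_0)}=\norm{S-T}\le P^{-c_0}/\sqrt\tau,\qquad H_T\succeq-\poly\cdot P^{-c_0}.
\]
Choose a power of two $x$ with $3x/2\le x_h<3x$. There are $O(L)$ possible values. Let $\mathcal{B}_x$ be the set of costs $C$ that arise with a given $x$.

For $c_0$ large, $z_0$ satisfies~\eqref{eq:E} with margin $1/\poly$. By (R), near $z_0$ the maps $\Phi_0$ and $\Phi_{s_0}$ have two derivatives bounded by $\poly$, and $d\Phi_{s_0}^{-1}$ has norm at most $\poly$. So for small $\rho=1/\poly$, some neighborhood $\mathcal{O}\subset\cE_x$ of $z_0$ is mapped by $\Phi_{s_0}$ diffeomorphically onto a ball of radius $\rho$. For each $z\in\mathcal{O}$, Taylor expansion of $\Phi_0\circ\Phi_{s_0}^{-1}$ gives
\begin{equation}\label{eq:cover}
C\in\Phi_0(z)+\rho\,(M_z\mathbb{B}+t\mathbb{B}),\qquad t=\poly\cdot(\rho+P^{-c_0}/\rho).
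\end{equation}
Choose $\rho$, and then $c_0$, so that~\eqref{eq:volume} applies. We may also assume $\norm{\Phi_{s_0}(z)-C}\le3s_0\sqrt n$ on $\mathcal{O}$. By~\eqref{eq:density}, $p(C)\le2p(\Phi_{s_0}(z))$ there. Hence
\[
p(C)\operatorname{vol}(\rho\mathbb{B})\le2\,\mm_0\{z\in\cE_x:\text{\eqref{eq:cover} holds}\}.
\]
Integrate over $C\in\mathcal{B}_x$ and exchange the integrals. By~\eqref{eq:volume}, $\mathbb{P}(\mathcal{B}_x)\le2e^2\,\mm_0(\cE_x)$. Summing over $x$ and using Proposition~\ref{prop:mass}, the total probability is at most $\poly\cdot e^{-k^2}$. Since $k\ge c_0L$, this is at most $e^{-k^2/2}$.\qed

\section{Proofs of Lemma~\ref{lem:barely} and Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:barely}]
By Lemma~\ref{lem:pjb}, an SOSP with $\lambda_{\min}(S)<0$ has full rank. So the costs in question lie in $\Phi_0(\mathcal{F})$, where $\mathcal{F}$ is the set of $z\in\cN$ with $H_T\succeq0$, $\lambda_{\min}(T)\in[-\delta,0)$ and $\Phi_0(z)$ typical. Their probability is at most $\mm(\mathcal{F})$, where $d\mm=p(\Phi_0(z))\,|\det H_T|\,dz$.

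Let $J=\lfloor1/(40\delta n^{3/2})\rfloor\ge9/\varepsilon$. For $j=1,\dots,J$, translate $T$ by $2j\delta\Pi^\perp$. This preserves $dz$ and does not decrease $\det H_T$. By~\eqref{eq:density}, it decreases $p$ by a factor of at most $2$. In the $j$th image, the least eigenvalue of $T$ on $\ker X$ lies in $[(2j-1)\delta,2j\delta)$. So the images are disjoint, and on each of them $X$ solves~\eqref{sdp} for the cost $\Phi_0(z)$.

The optimal value is concave in the cost, hence differentiable almost everywhere. So almost every cost has a unique solution. By the area formula, the images have total mass at most $1$. Therefore $\mm(\mathcal{F})\le2/J\le\varepsilon/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Integrating~\eqref{eq:density} over $C$ gives $\mathbb{E}\,e^{-\ip{\nabla V(C),E}}\le e^{\norm{E}^2/2}$. So for a unit vector $u$, we have $|u^*\nabla V(C)u|\le4\sqrt n$ except with probability $2e^{-8n}$. A union bound over a $1/4$-net of size at most $9^{2n}$ gives $\opn{\nabla V(C)}\le8\sqrt n$ except with probability $e^{-n}$.

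Since $e^{-k^2/2}\le\varepsilon/2$, with the stated probability $C$ is typical and avoids the events of Lemmas~\ref{lem:deficient} and~\ref{lem:barely}. Every $(P^{-c_0},P^{-c_0})$-SOSP then has $\sigma_k(Y)^2<2\tau$. By Lemma~\ref{lem:pjb}, it has $\lambda_{\min}(S)\ge-\delta$ and optimality gap at most $\delta+P^{-c_0}\le\varepsilon$. This is (b). For an exact SOSP, the range $-\delta\le\lambda_{\min}(S)<0$ is also excluded. So $S\succeq0$ and the gap is zero, which is (a).
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $\beta=\dim\K$, and let $a=\sqrt{2\beta n}$ be the spectral edge of $W$. With probability $1-o(1)$ we have $\opn{W}\le3\sqrt n$.

\subsection*{Part (a)}

\paragraph{A good feasible point.}
We normalize a spectral projector, as in \cite{MS16}. Let $j=\lceil d^{3/5}n^{2/5}\rceil\ge d$. Let $Y_0$ be $\sqrt{n/j}$ times the matrix of the $j$ lowest eigenvectors of $W$. Obtain $Y\in\cM_j$ by replacing each $d\times j$ block of $Y_0$ with a nearest matrix with orthonormal rows. The entries of a uniformly random projector of rank $j$ have variance $O(j/n^2)$. Hence
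\[
\mathbb{E}\norm{Y-Y_0}^2\le\mathbb{E}\sum_l\norm{(Y_0Y_0^*)_{ll}-I_d}^2=O(nd/j).
\]
By eigenvalue rigidity \cite{EYY12}, with probability $1-o(1)$ the $j$ lowest eigenvalues $\lambda_1\le\dots\le\lambda_j$ of $W$ are within $O(\sqrt n\,(j/n)^{2/3})$ of $-a$. Since $W-\lambda_1I\succeq0$,
\[
\ip{W,YY^*}\le n\lambda_1+2n(\lambda_j-\lambda_1)+12\sqrt n\,\norm{Y-Y_0}^2 .
\]
By Markov's inequality, with probability at least $0.95$,
\begin{equation}\label{eq:upper}
f^\star\le-na+O\big(n^{3/2}(d/n)^{2/5}\big).
\end{equation}

\paragraph{Points of low rank.}
Let $d\le r\le j$, as $\cM_r$ is empty for $r<d$. Rotate $Y\in\cM_r$ so that $M=Y^*Y$ is diagonal. Then $\Tr M=n$, and $\opn{M}\le n/d$ because $M$ is a sum of $n/d$ projectors. Put $v=d\norm{M}^2/n^2\ge d/r$. For two factors with the same $M$,
\[
2\norm{(Y-Y')M^{1/2}}^2-\norm{YY^*-Y'Y'^*}^2=2\norm{M-Y^*Y'}^2\ge0 .
\]
So the Sudakov--Fernique inequality compares $-\ip{W,YY^*}$ with $\sqrt2\,\ip{G,YM^{1/2}}$, where $G$ is standard Gaussian for $\ip{\cdot,\cdot}$. Maximizing the latter block by block gives
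\[
\mathbb{E}\max_{Y\in\cM_r,\ Y^*Y=M}\big(-\ip{W,YY^*}\big)\le na\,\mathbb{E}\tr Q^{1/2},\qquad Q=\sum_{i=1}^r\frac{M_{ii}}{n}\,g_ig_i^* .
\]
Here $\tr=d^{-1}\Tr$, and the $g_i\in\K^d$ are independent Gaussian vectors with $\mathbb{E}g_ig_i^*=I$.

Second and third moments of independent centered summands add. This gives
\[
v\le\mathbb{E}\tr(Q-I)^2\le2v,\qquad\mathbb{E}\tr(Q-I)^3\le15d^2\Tr(M^3)/n^3\le15v .
\]
Now use $\sqrt t\le1+\frac{t-1}{2}-\frac{(t-1)^2}{4(t+1)}$ and the Cauchy--Schwarz inequality:
\[
1-\mathbb{E}\tr Q^{1/2}\ge\frac{\big(\mathbb{E}\tr(Q-I)^2\big)^2}{4\,\mathbb{E}\tr\big[(Q-I)^2(Q+I)\big]}\ge\frac{v}{76}.
\]

To cover all $M$, round the singular values of $Y$ down to multiples of $n^{-3}$. This moves $Y$ by at most $n^{-2}$, changes the objective and the bound on its expectation by $O(1)$, and leaves at most $n^{4r}$ values of $M$. By Gaussian concentration and a union bound, with probability $1-o(1)$ each maximum exceeds its mean by at most $\norm{M}\sqrt{10\,r\log n}$. The ratio of this quantity to $n^{3/2}v$ is $O((r/d)\sqrt{\log n/n})=o(1)$. So all $Y\in\cM_r$ satisfy
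\[
\ip{W,YY^*}\ge-na+\frac{n^{3/2}d}{100\,r}.
\]
For $r\le c\,d^{3/5}n^{2/5}$ with $c$ small, this exceeds~\eqref{eq:upper}.\qed

\subsection*{Part (b)}

Let $F$ be the $n\times q$ matrix with rows $(e_i\pm e_j)^\top/\sqrt2$ for $i<j$. Let $\Pi_F$ be the projector onto its range, and put $C_0=n^{3/4}(I-\Pi_F)$. By invariance of $W$, with probability $1-o(1)$ we have $\opn{\Pi_FW\Pi_F}=O(\sqrt q)$. The matrix $FF^*$ is feasible, so $f^\star\le O(n\sqrt q)$.

Let $YY^*$ be a solution of rank $r$, where $Y$ has $r$ columns. Write $Y=FY_1+Y_2$ with $\Pi_FY_2=0$. Then
\[
f^\star\ge(n^{3/4}-3\sqrt n)\norm{Y_2}^2-6n\norm{Y_2}-O(n\sqrt q).
\]
It follows that $\norm{Y_2}^2=O(q)$.

View the rows $y_1,\dots,y_q$ of $Y_1$ as vectors in $\R^{2r}$, and put
\[
\epsilon_{ij}=\sum_\pm\big(\norm{y_i\pm y_j}/\sqrt2-1\big)^2 .
\]
The rows of $Y$ have unit norm, so $\sum_{i<j}\epsilon_{ij}\le\norm{Y_2}^2=O(q)$. If $\norm{y_i}^2$ and $\norm{y_j}^2$ are both below $1/2$, then $\epsilon_{ij}\ge1/6$. Hence only $O(\sqrt q)$ rows are this short. For any two of the other rows, polarization shows that the squared cosine of their angle is at most $32\epsilon_{ij}$.

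After normalizing those rows, we have at least $q/2$ unit vectors in $\R^{2r}$ whose Gram matrix has squared Frobenius norm $O(q)$. Its trace is at least $q/2$ and its rank is at most $2r$, so this squared norm is at least $q^2/(8r)$. Therefore $r\ge cq\ge c\sqrt n$.\qed

\end{document}
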